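# Minimax estimation of the number of directions of extremes in high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number $s^*$ of directions in which the extremes of a random vector occur is usually estimated by selecting a threshold and applying an information criterion to the exceedances. We determine how accurately this number can be estimated when it grows with the sample size $n$, and we prove that a single threshold is in general not optimal. The dimension is arbitrary, and the bias is only assumed to obey a second-order bound with exponent $\rho$. If every extreme direction has probability at least $1/m$, the minimax risk for $s^*/m$ changes from $(m/(n\log m))^\rho$ to $(m\log m/n)^\rho$ near $n=m^{1+1/(2\rho)}$. The best single threshold attains only the second rate. For the effective number of directions, the inverse Simpson index, we find the minimax rate including its logarithmic factor. Here a single threshold loses a power of $n$, and the same loss occurs for $s^*$ itself when there are many equiprobable directions. The optimal estimator compares two observations whenever the product of their ranks is small. A version without tuning parameters attains the rate up to logarithmic factors.

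## 1. Introduction

Let $\boldsymbol X$ be a regularly varying random vector in $\mathbb R_+^d$. When $d$ is large, an analysis of its tail begins with the groups of components that can be large together. Methods for finding these groups were proposed by Goix, Sabourin and Clémençon [9] and by Simpson, Wadsworth and Tawn [21]. Meyer and Wintenberger [16, 17] project the rescaled exceedances onto the simplex and record the faces on which they land. The faces with positive limit probability are the *extreme directions*. The other faces that occur at finite thresholds are *bias directions*.

An Akaike information criterion for the number $s^*$ of extreme directions and for the threshold was introduced in [17]. Butsch and Fasen-Hartmann [3] added further criteria and decided which of them are consistent. They fix the dimension and the sequence of thresholds, and their bias directions are asymptotically equiprobable. In [4] they let the dimension and the number of bias directions grow, while $s^*$ and the limit probabilities remain fixed.

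However, $s^*$ itself is typically large in high dimension. If the margins are tail equivalent, every component belongs to some extreme direction, so groups of bounded size force $s^*$ to be at least of order $d$. This raises two questions. How accurately can a large number of directions be estimated? And is it right to base the estimate on the counts at one threshold?

Univariate theory suggests that one threshold suffices. Under a second-order bound with exponent $\rho$, the optimal rate $n^{-\rho/(2\rho+1)}$ for the tail index is attained with one well-chosen number of exceedances (Hall and Welsh [12], Drees [6]). Bias corrections such as that of Fougères, de Haan and Mercadier [7] combine thresholds, but they require an expansion of the bias.

We answer the first question and show that the answer to the second is negative, even though only the size of the bias is restricted. Besides $s^*$, we study the effective number $s_{\rm eff}=1/\sum_\beta p_\beta^2$ (Simpson [20], Hill [13]), where the $p_\beta$ are the probabilities of the extreme directions. The table lists the minimax risks divided by $m$, an upper bound for the number to be estimated. Here $\ell=\log(en^2/m)$.

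| Target | Range | All estimators | One threshold |
|---|---|---|---|
| $s^*$ | $m^{1+\delta}\le n\le m^{1+\frac1{2\rho}-\delta}$ | $\big(\frac{m}{n\log m}\big)^\rho$ | $\big(\frac{m\log m}{n}\big)^\rho$ |
| $s^*$ | $m^{1+\frac1{2\rho}+\delta}\le n\le m^{1+\frac1\rho}$ | $\big(\frac{m\log m}{n}\big)^\rho$ | $\big(\frac{m\log m}{n}\big)^\rho$ |
| $s_{\rm eff}$ | $m\le n^2$ | $n^{-\frac\rho{2\rho+1}}+\ell^{\frac{\rho+1}{2\rho+1}}\big(\frac m{n^2}\big)^{\frac\rho{2\rho+1}}$ | at least $\big(\frac m{n^2}\big)^{\frac\rho{2\rho+2}}$ |
| $s^*$, equiprobable case | $n^{3/2}\log n\le m\le n^2$ | $\big(\frac m{n^2}\big)^{\frac\rho{2\rho+1}}$, up to $\log n$ | at least $\big(\frac m{n^2}\big)^{\frac\rho{2\rho+2}}$ |

The gain arises because a number of directions is a nonlinear functional of a long probability vector. Its estimator can be split into parts. Those that need many observations turn out to be insensitive to bias, so they can be computed at low thresholds.

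For samples drawn exactly from the limit distribution, the corresponding problems are support size estimation (Valiant and Valiant [24], Wu and Yang [25]) and estimation of the collision probability (Acharya et al. [1]). We use the lower bound of [25] and the idea of polynomial approximation. Telescoping over levels comes from multilevel Monte Carlo (Giles [8]). Summation over a hyperbolic index set goes back to Smolyak [22]; see also [11] and, for $U$-statistics, Robins et al. [19]. What is new here is the use of these devices across thresholds, the resulting rates, and the matching lower bounds.

**Structure of the paper.** Section 2 introduces the models and the sampling scheme. Section 3 treats $s^*$. Section 4 treats $s_{\rm eff}$, the data-driven choice of thresholds and the equiprobable case. Section 5 concludes. All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the $L_1$-norm and $\mathcal P_d^*$ for the family of non-empty subsets of $\{1,\dots,d\}$. The unit vectors of $\mathbb R^{\mathcal P_d^*}$ are $\boldsymbol e_\beta$. The numbers $\rho>0$, $B\ge4$ and $\delta>0$ are fixed, $m\ge2$ is an integer, and $\gamma:=1/(2\rho+1)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\rho,B,\delta$ and the fixed design choices of Section 3. They never depend on $n$, $m$, $d$ or the distribution. The theorems hold for all $n$ above such a constant.

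## 2. Preliminaries

### 2.1. Extreme directions

Let $\boldsymbol X,\boldsymbol X_1,\dots,\boldsymbol X_n$ be i.i.d. and regularly varying, and suppose that $q(t):=\mathbb P(\|\boldsymbol X\|>t)$ is continuous on $\mathbb R$. Let $\pi$ be the Euclidean projection onto the unit simplex. The *label* $\beta_t(\boldsymbol x)\in\mathcal P_d^*$ is the set of non-zero coordinates of $\pi(\boldsymbol x/t)$. By [16, Proposition 2], the limits
$$p_\beta:=\lim_{t\to\infty}p_\beta(t),\qquad p_\beta(t):=\mathbb P(\beta_t(\boldsymbol X)=\beta\mid\|\boldsymbol X\|>t),$$
exist. We collect these probabilities in vectors $\boldsymbol p$ and $\boldsymbol p(t)$ and put
$$\mathcal S:=\{\beta:p_\beta>0\},\qquad s^*:=|\mathcal S|,\qquad \kappa:=\|\boldsymbol p\|_2^2,\qquad s_{\rm eff}:=1/\kappa .$$
Then $s_{\rm eff}\le s^*$, with equality exactly when the extreme directions are equiprobable.

For $1\le k<n$, let $\boldsymbol T_n(k)$ count the labels of the $k$ largest observations, with the $(k+1)$-th largest norm as threshold. Given that this norm equals $t$, we have $\boldsymbol T_n(k)\sim\mathrm{Mult}(k,\boldsymbol p(t))$. For given $k$, all criteria in [3, 4, 17] are functions of $\boldsymbol T_n(k)$.

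### 2.2. Statistical models

The bounds below are required for all $t$ with $q(t)<1$.

**Assumption A** (class $\mathcal A_m$). We have $p_\beta\ge1/m$ for all $\beta\in\mathcal S$, and $\|\boldsymbol p(t)-\boldsymbol p\|\le Bq(t)^\rho$.

**Assumption B** (class $\mathcal B_m$). We have $s_{\rm eff}\le m$, $\ \|\boldsymbol p(t)\|_\infty\le B/m$, and $\|\boldsymbol p(t)-\boldsymbol p\|_2\le Bq(t)^\rho/\sqrt m$.

Under Assumption B we have $1/m\le\kappa\le B/m$, so its last condition bounds the bias relative to $\|\boldsymbol p\|_2$. It allows arbitrarily rare extreme directions. In both classes the bias directions may be arbitrarily many and have unequal probabilities.

**Example 2.1** (hidden regular variation). Let $\boldsymbol X$ equal $R_0\boldsymbol\Theta_0$ or $R_1\boldsymbol\Theta_1$, each with probability $1/2$. The radii are Pareto with indices $\alpha$ and $\alpha(1+\rho)$, and they are independent of the simplex-valued angles. For $t>1$,
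$$\boldsymbol p(t)=(1-a_t)\boldsymbol p+a_t\boldsymbol p',\qquad a_t\le t^{-\alpha\rho}\le(2q(t))^\rho,$$
where $\boldsymbol p'$ is the law of $\beta_1(R_1\boldsymbol\Theta_1)$. So the bias bound in Assumption A holds for $B\ge2^{1+\rho}$, for all angles and in every dimension. If $s_{\rm eff}\le m$ and the entries of $\boldsymbol p$ and $\boldsymbol p'$ are $O(1/m)$, Assumption B holds for a suitable $B$.

For a parameter $s$ and a class $\mathcal C$, define
$$\mathcal R(s,\mathcal C):=\inf_{\widehat s}\sup_{\mathcal C}\frac{\mathbb E|\widehat s-s|}{m},$$
where the infimum is over all, possibly randomized, estimators. The *single-threshold risk* $\mathcal R^{(1)}(s,\mathcal C)$ restricts the infimum to functions of $\boldsymbol T_n(k)$ and also minimizes over $k$. Thus $k$ may be tuned to the class. Our upper bounds hold in every dimension. For the lower bounds we assume $2^d>2m$, so that enough labels exist.

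### 2.3. Samples at several thresholds

Split the data into one *pilot block* and two *working blocks*, each of size $n':=\lfloor n/3\rfloor$. For $1\le k\le n'/4$, let $t_k$ be the $4k$-th largest norm in the pilot block. The *level-$k$ sequence* of a working block lists the labels $\beta_{t_k}(\boldsymbol X_i)$ of its observations with $\|\boldsymbol X_i\|>t_k$, in their original order.

An estimator of a number of directions returns $1$ if it needs more entries than are available. For the analysis we extend each working block to an infinite i.i.d. sequence.

**Lemma 2.2.** *Given the pilot block, each extended level-$k$ sequence is i.i.d. with law $\boldsymbol p(t_k)$. Its first $k$ entries come from the actual block with probability at least $1-e^{-0.9k}$. Moreover, $\mathbb E\,q(t_k)^a\le C_a(k/n)^a$ for every $a>0$.*

## 3. The number of extreme directions

### 3.1. A multi-threshold estimator

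Fix a smooth function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=0$ and $\phi=1$ on $[1,\infty)$. Under Assumption A,
$$s^*=\sum_\beta\phi(mp_\beta).$$
We approximate $\phi$ by functions that have unbiased estimators. It is essential to approximate its derivative, because the derivative determines the effect of the threshold bias.

**Lemma 3.1.** *Let $A,L\ge1$ be integers and $\lambda\ge1/L$. There is an explicit function $g_\lambda:\mathbb N_0\to\mathbb R$ with $g_\lambda(0)=0$ and $|g_\lambda|\le C_A3^L$ such that $f_\lambda(x):=\mathbb E\,g_\lambda(\mathrm{Poi}(\lambda x))$ satisfies*
$$\sup_{x\ge0}|f_\lambda'(x)-\phi'(x)|\le C_A(\lambda L)^{-A}.$$

Fix $0<\eta<\min(1,1/\rho)$ and put
$$A:=\lceil1/\eta\rceil,\qquad L:=\lceil\eta\log_3m\rceil,\qquad\lambda_j:=2^j/L,\qquad k_j:=\lceil2m\lambda_j\rceil .$$
Let $J\ge0$ be the largest integer with $2^J\le m^{2\eta}$ and $k_J\le n'/4$. Set $h_0:=g_{\lambda_0}$ and
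$$h_j(N):=g_{\lambda_j}(N)-\mathbb E\,g_{\lambda_{j-1}}(\mathrm{Bin}(N,1/2)),\qquad j\ge1.$$

**Definition 3.2.** Draw $K_j\sim\mathrm{Poi}(m\lambda_j)$ independently of the data. Let $N_{\beta,j}$ count $\beta$ among the first $K_j$ entries of the level-$k_j$ sequence of the first working block. The *multi-threshold estimator* $\widehat s$ is
$$\sum_{j=0}^J\sum_\beta h_j(N_{\beta,j}),$$
truncated to $[0,m]$. If no such $J$ exists, $\widehat s:=1$.

Only observed labels contribute to the sum. The estimator does not use $B$, and it uses only an upper bound on $\rho$.

**Proposition 3.3.** *Under Assumption A,*
$$\frac{\mathbb E|\widehat s-s^*|}{m}\lesssim\Big(\frac m{n\log m}\Big)^\rho+m^{-1/2+2\eta}.$$

### 3.2. Minimax risk

**Theorem 3.4.**

*(a) If $m/\log m\le n\le m^{1+1/(2\rho)-\delta}$, then*
$$\mathcal R(s^*,\mathcal A_m)\asymp\Big(\frac m{n\log m}\Big)^\rho,$$
*and $\widehat s$ attains this rate whenever $2\eta<\delta\rho$.*

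*(b) If $m^{1+1/(2\rho)+\delta}\le n\le m^{1+1/\rho}$, then*
$$\mathcal R(s^*,\mathcal A_m)\asymp\Big(\frac{m\log m}n\Big)^\rho.$$

The next theorem shows that the first rate cannot be reached with one threshold, and that the set $\mathcal S$ cannot be recovered at that rate.

**Theorem 3.5.** *If $m^{1+\delta}\le n\le m^{1+1/\rho}$, then*
$$\mathcal R^{(1)}(s^*,\mathcal A_m)\ \asymp\ \inf_{\widehat{\mathcal S}}\sup_{\mathcal A_m}\frac{\mathbb E|\widehat{\mathcal S}\triangle\mathcal S|}{m}\ \asymp\ \Big(\frac{m\log m}n\Big)^\rho,$$
*where $\widehat{\mathcal S}$ may use the whole sample.*

**Remark 3.6.** Where Theorems 3.4(a) and 3.5 both apply, the best single threshold costs a factor $\log^2m$ in the sample size. As $m\to\infty$, the ratio $s^*/m$ can be estimated with vanishing error exactly when $n\log m/m\to\infty$. In particular, $s^*$ may exceed the size of the entire sample.

## 4. The effective number of extreme directions

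### 4.1. A hyperbolic combination of thresholds

The quantity $\kappa$ is the probability that two independent extremes share a direction. Its estimation requires many pairs of observations, but the two members of a pair need not be equally extreme.

Let $k\le K\le n'/4$ be powers of two with $K=2^Hk$. In this section $k_i:=2^{-i}K$ for $0\le i\le H$. Let $\widehat{\boldsymbol p}_i$ and $\widehat{\boldsymbol p}_i'$ be the empirical distributions of the first $k_i$ entries of the level-$k_i$ sequences in the two working blocks.

**Definition 4.1.** The *hyperbolic estimator* of $\kappa$ is
$$\widehat\kappa_{k,K}:=\sum_{i+j=H}\langle\widehat{\boldsymbol p}_i,\widehat{\boldsymbol p}_j'\rangle-\sum_{i+j=H-1}\langle\widehat{\boldsymbol p}_i,\widehat{\boldsymbol p}_j'\rangle .$$

In every term, $k_ik_j$ equals $kK$ or $2kK$. Thus the pairs of ranks used lie roughly under a hyperbola, whereas one threshold confines them to a square.

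**Proposition 4.2.** *Under Assumption B, the estimator computed from the extended sequences satisfies*
$$m\big(\mathbb E(\widehat\kappa_{k,K}-\kappa)^2\big)^{1/2}\lesssim\Big(\frac kn\Big)^\rho+\frac1{\sqrt k}+(H+1)\Big(\frac{kK}{n^2}\Big)^\rho+\sqrt{\frac{(H+1)m}{kK}} .\tag{4.1}$$

### 4.2. Minimax risk

**Theorem 4.3.** *Let $m\le n^2$ and $\ell:=\log(en^2/m)$. Then*
$$\mathcal R(s_{\rm eff},\mathcal B_m)\asymp n^{-\frac\rho{2\rho+1}}+\ell^{\frac{\rho+1}{2\rho+1}}\Big(\frac m{n^2}\Big)^{\frac\rho{2\rho+1}} .$$
*The rate is attained by $1/\max(\widehat\kappa_{k,K},1/m)$ for suitable $k$ and $K$.*

**Theorem 4.4.** *Let $m\le n^2$.*

*(a) Every estimator $\widetilde s$ that depends only on the $k$ observations of largest norm satisfies*
$$\sup_{\mathcal B_m}\frac{\mathbb E|\widetilde s-s_{\rm eff}|}m\gtrsim\min\Big\{1,\Big(\frac m{nk}\Big)^{\frac\rho{2\rho+1}}\Big\}.$$

*(b) We have $\mathcal R^{(1)}(s_{\rm eff},\mathcal B_m)\gtrsim(m/n^2)^{\rho/(2\rho+2)}$.*

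**Remark 4.5.**

(a) The univariate rate $n^{-\rho/(2\rho+1)}$ persists up to $m=n/(\log n)^{1+1/\rho}$.

(b) A single threshold loses a power of $n$ whenever $n^{2\rho/(2\rho+1)+\delta}\le m\le n^{2-\delta}$. For $\rho=1/2$ and $m=n$, its error is at least of order $n^{-1/6}$, while the minimax rate is $n^{-1/4}(\log n)^{3/4}$.

(c) Part (b) concerns a deterministic $k$, but part (a) also covers threshold selection. If $n\le m\le n^{2-\delta}$, every procedure that inspects only the $n^{1-\delta}$ largest observations loses a power of $n$, however it chooses thresholds among them.

The polynomial gap also occurs for $s^*$ itself. Let $\mathcal E_m\subset\mathcal B_m$ consist of the distributions whose extreme directions are equiprobable.

**Theorem 4.6.** *If $n^{3/2}\log n\le m\le n^2$, then*
$$\Big(\frac m{n^2}\Big)^{\frac\rho{2\rho+1}}\lesssim\mathcal R(s^*,\mathcal E_m)\lesssim\Big(\frac m{n^2}\Big)^{\frac\rho{2\rho+1}}\log n,\qquad\mathcal R^{(1)}(s^*,\mathcal E_m)\gtrsim\Big(\frac m{n^2}\Big)^{\frac\rho{2\rho+2}} .$$

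### 4.3. Data-driven choice of the thresholds

We use Lepski's method [15] in the form of Goldenshluger and Nemirovski [10]. Let $\mathcal K$ be the set of powers of two in $[\log n,n'/4]$, let $K:=\max\mathcal K$, and define
$$I_k:=\Big\{x\in[0,1]:|\widehat\kappa_{k,K}-x|\le(\log n)^2\,\frac{x+\sqrt{x/n}}{\sqrt k}\Big\},\qquad k\in\mathcal K .$$

**Definition 4.7.** Let $\widehat k$ be the largest $k\in\mathcal K$ for which $\bigcap_{k'\le k}I_{k'}$ is non-empty, and let $\widehat\kappa$ be the largest point of that intersection. Put $\widehat s_{\rm eff}:=1/\widehat\kappa$, or $\widehat s_{\rm eff}:=1$ if this is undefined.

This estimator uses none of $m$, $\rho$ and $B$.

**Theorem 4.8.** *Suppose that Assumption B holds with $m\le n^{2-\delta}$. With probability $1-O(1/\log n)$,*
$$\Big|\frac{\widehat s_{\rm eff}}{s_{\rm eff}}-1\Big|\lesssim(\log n)^2\Big(\frac1n+\frac m{n^2}\Big)^{\frac\rho{2\rho+1}} .$$

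## 5. Conclusion

When the extreme directions are numerous, combining thresholds is more accurate than selecting the best one. The improvement is logarithmic for $s^*$ under Assumption A. It is polynomial for the effective number, and for $s^*$ in the setting of Theorem 4.6.

Some questions remain. Theorem 3.4 does not resolve the transition window $n=m^{1+1/(2\rho)+o(1)}$, and the estimator of Section 3 requires the resolution $m$. As in [3], we observe the regularly varying vector directly, so estimated margins are not covered. We have not optimized constants or studied finite-sample performance.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.2 and tools for the lower bounds

**Proof of Lemma 2.2.** The first claim follows from the independence of the blocks. If fewer than $k$ observations of a working block exceed $t_k$, then at most $k$ of the $5k$ largest norms in the union of that block and the pilot block belong to the working block. This number is hypergeometric with mean $5k/2$, and Hoeffding's inequality [14] gives the bound $e^{-0.9k}$. Finally, $q(t_k)\sim\mathrm{Beta}(4k,n'-4k+1)$. ∎

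**Profiles.** A *profile* is a step function $\boldsymbol w$ from $(0,1)$ to the probability vectors on $\mathcal P_d^*$. Let $U$ be uniform, draw $\beta$ from $\boldsymbol w(U)$, and put $\boldsymbol X:=U^{-1}\boldsymbol 1_\beta/|\beta|$, where $\boldsymbol 1_\beta\in\mathbb R^d$ is the indicator vector of $\beta$. Then $\boldsymbol X$ is regularly varying, $\|\boldsymbol X\|=1/U$, and $\beta_t(\boldsymbol X)=\beta$ whenever $\|\boldsymbol X\|>t$. Hence, for $t>1$,
$$q(t)=1/t,\qquad\boldsymbol p=\boldsymbol w(0+),\qquad\boldsymbol p(t)=t\int_0^{1/t}\boldsymbol w(u)\,du .\tag{A.1}$$
By convexity, it suffices to verify Assumptions A and B with $(\boldsymbol w(u),u)$ in place of $(\boldsymbol p(t),q(t))$. Observing $\boldsymbol X$ is the same as observing $(U,\beta)$.

**Testing.** We use Le Cam's argument in the following form. Suppose that a parameter is at most $a$ under one prior and at least $a+\Delta$ under another, each with probability at least $0.9$. If the two laws of the data have total variation distance at most $2/3$, every estimator has maximal absolute risk at least $\Delta/30$. Indeed, its two probabilities of an error of at least $\Delta/2$ add up to at least $1/3-0.2$.

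The following lemma shows what a single threshold cannot detect.

**Lemma A.1.** *Let $\boldsymbol v,\boldsymbol v'$ be probability vectors with $2\boldsymbol v'-\boldsymbol v\ge0$, and put $x:=k/(4n)$. Consider the profile equal to $\boldsymbol v$ on $(0,x]$, to $2\boldsymbol v'-\boldsymbol v$ on $(x,2x]$, and to $\boldsymbol v'$ on $(2x,1)$. Then $\boldsymbol p=\boldsymbol v$, and the law of $\boldsymbol T_n(k)$ is within total variation distance $1/2$ of $\mathrm{Mult}(k,\boldsymbol v')$. In any norm, $\boldsymbol w(u)$ is at most twice as far from $\boldsymbol v$ as $\boldsymbol v'$ is.*

**Proof.** By (A.1), $\boldsymbol p(t)=\boldsymbol v'$ whenever $q(t)\ge2x$. By Markov's inequality, the probability that more than $k$ of the $U_i$ are below $2x$ is at most $1/2$. The other claims are immediate. ∎

### A.2. Proofs of Section 3

#### A.2.1. Proof of Lemma 3.1

**Step 1: $\lambda\le1$.** Consider the Laguerre functions
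$$\psi_j(z):=e^{-z/2}\sum_{i=0}^j\binom ji\frac{(-z)^i}{i!}.$$
They form an orthonormal basis of $L^2(0,\infty)$ and satisfy
$$\psi_j(0)=1,\qquad|\psi_j|\le1,\qquad\psi_j'=-\tfrac12\psi_j-\sum_{i<j}\psi_i,\qquad\mathcal L\psi_j=(j+\tfrac12)\psi_j,$$
where $\mathcal Lf:=-(zf')'+zf/4$; see [23, Sections 5.1, 5.7 and 7.21]. In particular, $|\psi_j'|\le j+1/2$.

Put $\Psi(z):=1-\phi(z/(2\lambda))$ and $c_j:=\int_0^\infty\Psi\psi_j$. In the variable $x=z/(2\lambda)$, the operator $\lambda\mathcal L$ is $-\frac12\partial_xx\partial_x+\lambda^2x/2$. Hence $\mathcal L^a\Psi$ is supported in $[0,2\lambda]$ and bounded by $C_a\lambda^{-a}$. Integration by parts produces no boundary terms, because of the factor $z$. Therefore
$$|c_j|\le2\lambda,\qquad|c_j|\le C_a\lambda\big(\lambda(j+\tfrac12)\big)^{-a}\quad\text{for every }a\in\mathbb N .$$
So $\sum_jc_j\psi_j$ converges uniformly to $\Psi$ and may be differentiated termwise. Define
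$$g_\lambda(N):=\sum_{j<L}c_j\Big(1-\binom jN(-2)^N\Big).$$
Then $g_\lambda(0)=0$, $|g_\lambda|\le2\cdot3^L$ and $f_\lambda(x)=\sum_{j<L}c_j(1-\psi_j(2\lambda x))$. For every $a\ge3$,
$$|f_\lambda'-\phi'|\le2\lambda\sum_{j\ge L}(j+\tfrac12)|c_j|\le C_a(\lambda L)^{2-a}.\tag{A.2}$$
Take $a=A+2$.

**Step 2: $1<\lambda\le L$.** Put $g_\lambda(N):=\mathbb E\,g_1(\mathrm{Bin}(N,1/\lambda))$, so that $f_\lambda=f_1$. Apply (A.2) to $f_1$ with $a=2A+2$, and use $L^{-2A}\le(\lambda L)^{-A}$.

**Step 3: $\lambda>L$.** We use Richardson extrapolation, as Butzer [5] did for Bernstein polynomials. Let $r:=4A$ and $\omega_i:=(-1)^{i+1}\binom ri$. Then $\sum_{i=1}^r\omega_i=1$, and $\sum_{i=1}^r\omega_ii^a=0$ for $1\le a<r$. Define
$$g_\lambda(N):=\sum_{i=1}^r\omega_i\,\mathbb E\,\phi\big(i\,\mathrm{Bin}(N,1/i)/\lambda\big).$$
Then $g_\lambda(0)=0$, $|g_\lambda|\le2^r$ and $f_\lambda=\sum_i\omega_iS_{\lambda/i}$, where $S_\mu(x):=\mathbb E\,\phi(\mathrm{Poi}(\mu x)/\mu)$. Differentiation gives
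$$S_\mu'(x)=\mathbb E\,\phi'(x+W),\qquad W:=(\mathrm{Poi}(\mu x)-\mu x+V)/\mu,$$
with an independent uniform variable $V$.

The moment $\mathbb EW^a$ is $\mu^{-a}$ times a polynomial in $\mu x$ of degree at most $a/2$. For $1\le a<r$ it therefore contains only the powers $\mu^{-1},\dots,\mu^{-a}$, and these are cancelled by the weights $\omega_i$. For $x\le2$ we also have $\mathbb EW^r\le C_A\lambda^{-r/2}$. Taylor's formula gives $|f_\lambda'(x)-\phi'(x)|\le C_A\lambda^{-2A}$.

For $x>2$ we have $\phi'(x)=0$ and $|S_\mu'(x)|\le C\,\mathbb P(\mathrm{Poi}(2\mu)\le\mu)\le Ce^{-\mu/4}$, which gives the same bound. Finally, $\lambda^{-2A}\le(\lambda L)^{-A}$. ∎

#### A.2.2. Proof of Proposition 3.3

Put $\theta:=m/(n\log m)$, so that $k_j/n\asymp2^j\theta$. If $J$ does not exist, then $\theta\gtrsim1$ and the claim is trivial. Otherwise, the probability that some required entry is unavailable is at most
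$$\sum_j\big(e^{-0.9k_j}+\mathbb P(K_j>2m\lambda_j)\big)\lesssim e^{-m/(3L)}\lesssim m^{-1/2}.$$
It thus suffices to study the untruncated sum computed from the extended sequences.

Condition on the pilot block. For each $j$, the counts $N_{\beta,j}$ are independent Poisson variables with means $m\lambda_jp_\beta(t_{k_j})$. Since $h_j(0)=0$, the variance of $\sum_\beta h_j(N_{\beta,j})$ is at most
$$C9^L\sum_\beta\mathbb P(N_{\beta,j}\ge1)\le C9^Lm\lambda_j.$$
By Minkowski's inequality, the whole sum has conditional standard deviation $\lesssim3^L(m2^J)^{1/2}\lesssim m^{1/2+2\eta}$.

Write $d_0:=f_{\lambda_0}$ and $d_j:=f_{\lambda_j}-f_{\lambda_{j-1}}$. The conditional mean is $\sum_j\sum_\beta d_j(mp_\beta(t_{k_j}))$. Lemma 3.1 gives $|d_j'|\lesssim2^{-jA}$ and $|f_{\lambda_J}(x)-\phi(x)|\lesssim2^{-JA}x$. So the conditional mean differs from $s^*$ by at most a constant times
$$m\sum_{j=0}^J2^{-jA}\|\boldsymbol p(t_{k_j})-\boldsymbol p\|+m2^{-JA}.$$
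By Assumption A, Lemma 2.2 and $A>\rho$, the first term has expectation $\lesssim m\sum_j2^{-jA}(2^j\theta)^\rho\lesssim m\theta^\rho$. By the maximality of $J$, either $2^{-J}\lesssim m^{-2\eta}$ or $2^{-J}\lesssim\theta$. Hence $2^{-JA}\lesssim m^{-2}+\theta^\rho$. ∎

#### A.2.3. Proof of Theorems 3.4 and 3.5

**Step 1: upper bounds.** In Theorem 3.4(a) we have $(m/n)^\rho\ge m^{-1/2+\delta\rho}$, so Proposition 3.3 gives the upper bound.

For the other upper bounds, take $k:=\lceil24m\log m\rceil$ and $a:=k/(2m)$. Let $\widehat{\mathcal S}$ consist of the labels whose count in $\boldsymbol T_n(k)$ is at least $a$, and condition on the threshold $t$. At most $4Bmq(t)^\rho$ labels satisfy $|p_\beta(t)-p_\beta|>1/(4m)$. Consider any other label, with count $N\sim\mathrm{Bin}(k,p_\beta(t))$.

If $\beta\in\mathcal S$, then $\mathbb EN\ge3a/2$, and Chernoff's bound gives $\mathbb P(N<a)\le e^{-k/(24m)}\le1/m$. If $\beta\notin\mathcal S$, then $\mathbb EN\le a/2$, and
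$$\mathbb P(N\ge a)\le\frac{kp_\beta(t)}a\,\mathbb P\big(\mathrm{Bin}(k-1,p_\beta(t))\ge a-1\big)\le2mp_\beta(t)\,2^{1-a}e^{a/2}\le4p_\beta(t).$$
Since $q(t)$ is the $(k+1)$-th smallest of $n$ uniform variables, summation yields
$$\mathbb E|\widehat{\mathcal S}\triangle\mathcal S|\le Cm(k/n)^\rho+5\lesssim m(m\log m/n)^\rho.$$
The same bound holds for the error of $|\widehat{\mathcal S}|$.

For the lower bounds, number some of the labels $0,1,\dots,m$.

**Step 2: lower bound in Theorem 3.4(a).** Let $M,N\ge2$. Suppose we observe $N$ draws from an unknown distribution $\boldsymbol v$ on $M$ points whose non-zero masses are at least $1/M$. By Wu and Yang [25, Theorem 1], the minimax absolute risk for the support size is at least
$$cM\exp\Big(-C\max\Big\{\sqrt{N\log M/M},\ N/M,\ 1\Big\}\Big).\tag{A.3}$$
Their theorem concerns squared loss, integer-valued estimators and a countable alphabet. To obtain (A.3), first average an estimator over all relabellings of the $M$ points, which makes it applicable to any alphabet. Then round it and truncate it to $[0,M]$, so that its squared error is at most $M$ times its absolute error.

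Let $\theta:=m/(n\log m)\le1$ and $M:=\lfloor m\theta^\rho/2\rfloor\ge\sqrt m$. For $\boldsymbol v$ as above on the labels $1,\dots,M$, use the profile
$$\boldsymbol w(u):=\boldsymbol e_0+\frac Mm(\boldsymbol v-\boldsymbol e_0)\,\mathbb 1\{u\le\theta\}.$$
It belongs to $\mathcal A_m$ because $2M/m\le\theta^\rho$, and $s^*=1+|\operatorname{supp}\boldsymbol v|$.

The number of observations with a label other than $0$ is binomial with mean $M/\log m$, whatever $\boldsymbol v$ is. With probability at least $1/2$ it does not exceed $N:=\lceil2M/\log m\rceil$. Conditionally on this event, the data can be simulated from $N$ draws of $\boldsymbol v$. By (A.3), the absolute risk is $\gtrsim M$.

**Step 3: lower bound for the set.** Let $n$ be as in Theorem 3.5, and put
$$\epsilon:=\delta\rho/8,\qquad x:=\epsilon m\log m/n,\qquad M:=\lfloor mx^\rho/2\rfloor,\qquad m_1:=\lfloor m/2\rfloor .$$
Then $1\le M\le m^{1-4\epsilon}$. For $D\subset\{1,\dots,m_1\}$, let $\boldsymbol v^D$ put mass $1/m$ on each label in $\{1,\dots,m_1\}\setminus D$ and the remaining mass on label $0$. The profile equal to $\boldsymbol v^D$ on $(0,x]$ and to $\boldsymbol v^\emptyset$ elsewhere belongs to $\mathcal A_m$ if $|D|\le M$.

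Choose $D$ uniformly among the sets of size $M$. Let $E$ be the set of labels in $\{1,\dots,m_1\}$ not seen among the observations with $U_i\le x$. The posterior law of $D$ is uniform on the $M$-subsets of $E$.

The variable $|E\setminus D|$ is a sum of negatively correlated indicators with mean $(m_1-M)(1-x/m)^n\ge m^{1-2\epsilon}/3$. By Chebyshev's inequality, $|E|\ge2M$ with probability at least $1/2$. On this event, any decision about a label in $E$ is wrong with posterior probability at least $M/|E|$. So the Bayes risk is at least $M/2$.

**Step 4: lower bound in Theorem 3.4(b).** Compare the prior of Step 3 with $D=\emptyset$. The values of $s^*$ differ by $M$. Let $D'$ be an independent copy of $D$, and put $\lambda:=nx/m=\epsilon\log m$. Since $v^\emptyset_0\ge1/2$, the $\chi^2$-divergence satisfies
$$1+\chi^2\le\mathbb E\Big(1+\frac{x|D\cap D'|}m+\frac{2xM^2}{m^2}\Big)^n\le\exp\Big(\frac{2\lambda M^2}m+\frac{e^\lambda M^2}{m_1}\Big).$$
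Here we bounded the hypergeometric moment generating function by the binomial one [14]. In the present range, $M^2/m\lesssim m^{-2\delta\rho}(\log m)^{2\rho}$. Hence $\chi^2\to0$, and the absolute risk is $\gtrsim M$.

**Step 5: lower bound for one threshold.** Fix a small $\epsilon'>0$. If $k\le\epsilon'm\log m$, use constant profiles. Then $\boldsymbol T_n(k)\sim\mathrm{Mult}(k,\boldsymbol p)$, and (A.3) with $M=m$ bounds the absolute risk below by $cm^{1-2C\sqrt{\epsilon'}}$. If $2C\sqrt{\epsilon'}<\delta\rho$, this exceeds $m(m\log m/n)^\rho$.

If $k>\epsilon'm\log m$, put $M:=\lfloor m(k/(4n))^\rho/4\rfloor\ge1$. Let $\boldsymbol v'$ have mass $1/m$ on each of the labels $1,\dots,M$ and its remaining mass on label $0$. Compare the constant profile $\boldsymbol v'$ with the profile of Lemma A.1 for $\boldsymbol v=\boldsymbol e_0$. Both belong to $\mathcal A_m$, their values of $s^*$ differ by $M$, and the two laws of $\boldsymbol T_n(k)$ are within distance $1/2$. So the absolute risk is $\gtrsim M\gtrsim m(m\log m/n)^\rho$. ∎

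### A.3. Proofs of Section 4

#### A.3.1. Proof of Proposition 4.2

For sequences of vectors indexed by $0,\dots,H$, define the symmetric bilinear form
$$\Gamma(\boldsymbol a,\boldsymbol b):=\sum_{i+j=H}\langle\boldsymbol a_i,\boldsymbol b_j\rangle-\sum_{i+j=H-1}\langle\boldsymbol a_i,\boldsymbol b_j\rangle .$$
If $\boldsymbol b_j=\boldsymbol p$ for all $j$, then $\Gamma(\boldsymbol a,\boldsymbol b)=\langle\boldsymbol a_H,\boldsymbol p\rangle$. Write $\boldsymbol b_i:=\boldsymbol p(t_{k_i})-\boldsymbol p$ and $\boldsymbol\zeta_i:=\widehat{\boldsymbol p}_i-\boldsymbol p(t_{k_i})$, and define $\boldsymbol\zeta_i'$ in the same way. Then
$$\widehat\kappa_{k,K}-\kappa=\langle\boldsymbol p,2\boldsymbol b_H+\boldsymbol\zeta_H+\boldsymbol\zeta_H'\rangle+\Gamma(\boldsymbol b,\boldsymbol b)+\Gamma(\boldsymbol b,\boldsymbol\zeta+\boldsymbol\zeta')+\Gamma(\boldsymbol\zeta,\boldsymbol\zeta').$$
In particular, only the highest threshold contributes a first-order bias.

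**Step 1: bias terms.** Assumption B and Lemma 2.2 give $(\mathbb E\|\boldsymbol b_i\|_2^4)^{1/4}\lesssim(k_i/n)^\rho/\sqrt m$. So the $L^2$-norms of $\langle\boldsymbol p,\boldsymbol b_H\rangle$ and $\Gamma(\boldsymbol b,\boldsymbol b)$ are $\lesssim(k/n)^\rho/m$ and $\lesssim(H+1)(kK/n^2)^\rho/m$, respectively.

**Step 2: linear terms.** From now on, condition on the pilot block. For any fixed vector $\boldsymbol a$,
$$\mathbb E\langle\boldsymbol a,\boldsymbol\zeta_i\rangle^2\le\frac{B\|\boldsymbol a\|_2^2}{mk_i}.$$
The vectors $\boldsymbol p$ and $\boldsymbol b_j$ have Euclidean norm at most $B/\sqrt m$. So the terms that are linear in $\boldsymbol\zeta$ or $\boldsymbol\zeta'$ have total $L^2$-norm $\lesssim m^{-1}\sum_ik_i^{-1/2}\lesssim1/(m\sqrt k)$.

**Step 3: the bilinear term.** For the $l$-th observation of the first working block, put
$$\boldsymbol W_{l,i}:=\mathbb 1\{\|\boldsymbol X_l\|>t_{k_i}\}\big(\boldsymbol e_{\beta_{t_{k_i}}(\boldsymbol X_l)}-\boldsymbol p(t_{k_i})\big).$$
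Then $k_i\boldsymbol\zeta_i=\sum_{l\le\tau_i}\boldsymbol W_{l,i}$, where the stopping time $\tau_i$ is the index of the $k_i$-th exceedance. Its mean is $k_i/q(t_{k_i})$. By the orthogonality of martingale increments, $\Sigma_{ii'}:=\mathbb E\,\boldsymbol\zeta_i\boldsymbol\zeta_{i'}^\top$ satisfies
$$k_ik_{i'}\Sigma_{ii'}=\mathbb E[\min(\tau_i,\tau_{i'})]\ \mathbb E\,\boldsymbol W_{1,i}\boldsymbol W_{1,i'}^\top .$$

Let $i\le i'$, so that $t_{k_i}\le t_{k_{i'}}$. The last expectation equals $q(t_{k_{i'}})(\Pi-\Pi')$. Here $\Pi$ is the joint law of the two labels given $\|\boldsymbol X\|>t_{k_{i'}}$, and $\Pi'$ is the product of its marginals. The second marginal is $\boldsymbol p(t_{k_{i'}})$. Hence both matrices have entries in $[0,B/m]$ that sum to one, and in the Frobenius norm
$$\|\Sigma_{ii'}\|_F\le\frac{2\sqrt{B/m}}{\max(k_i,k_{i'})}.$$
The working blocks are independent, and $\max(k_i,k_{i'})\max(k_{H-i},k_{H-i'})=kK2^{|i-i'|}$. Therefore
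$$\mathbb E\Big(\sum_{i+j=H}\langle\boldsymbol\zeta_i,\boldsymbol\zeta_j'\rangle\Big)^2=\sum_{i,i'}\langle\Sigma_{ii'},\Sigma_{H-i,H-i'}\rangle_F\le\frac{12B(H+1)}{mkK}.$$
The sum over $i+j=H-1$ is bounded in the same way. ∎

#### A.3.2. A comparison lemma

We perturb the labels in pairs, as in Paninski [18], but we let the perturbation depend on the radius. Take $M:=\lfloor m/2\rfloor$ pairs of labels $(a,+)$ and $(a,-)$, and consider profiles
$$w_{a,\pm}(u)=\frac{1\pm\xi_a(u)}{2M},\qquad|\xi_a|\le\tfrac12,\qquad|\xi_a(u)-\xi_a(0+)|\le u^\rho .\tag{A.4}$$
They belong to $\mathcal B_m$, and $s_{\rm eff}=2M/(1+\Xi)$ with $\Xi:=M^{-1}\sum_a\xi_a(0+)^2$. So a gap $\Delta$ in $\Xi$ gives a gap $\gtrsim m\Delta$ in $s_{\rm eff}$.

**Lemma A.2.** *Let $f_l,g_l$ be finitely many non-negative step functions with $\sum_l(f_l+g_l)\le1/2$. Define two priors by*
$$\xi_a=\sum_l\sigma_{a,l}(f_l\pm g_l),$$
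*where the $\sigma_{a,l}$ are independent uniform signs. Let $\bar q\le\min(1,4m/n)$. Let $\mathbb P_\pm$ be the resulting laws of $U_1,\dots,U_n$ together with the labels of the observations with $U_i\le\bar q$. Then*
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\lesssim\frac{n^2}m\int_0^{\bar q}\!\!\int_0^{\bar q}G(u,u')^2\,du\,du',\qquad G(u,u'):=\sum_lf_l(u)g_l(u').$$

**Proof.** The $U_i$ and the pair indices have the same law under every profile. Given these, different pairs are independent. Fix a pair with $N$ observations at levels $u_1,\dots,u_N\le\bar q$. With respect to the uniform law, their signs $y_1,\dots,y_N$ have density
$$D_\pm(y)=\mathbb E_\sigma\prod_{r=1}^N\big(1+y_r\xi_a(u_r)\big)\ge2^{-N}.$$

We pass from $D_+$ to $D_-$ by changing one index $l$ at a time. Fix the signs for all other indices, let $z_r$ be their contribution to $\xi_a(u_r)$, and put
$$F(s,t):=\prod_r\big(1+y_r(z_r+sf_l(u_r)+tg_l(u_r))\big).$$
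After averaging over $\sigma_{a,l}$, the change is
$$\tfrac12\big(F(1,1)+F(-1,-1)-F(1,-1)-F(-1,1)\big)=\tfrac12\int_{-1}^1\!\int_{-1}^1\partial_s\partial_tF\,ds\,dt .$$
We have $|\partial_s\partial_tF|\le(3/2)^N\sum_{r\ne r'}f_l(u_r)g_l(u_{r'})$. Summing over $l$ gives
$$|D_+-D_-|\le2(3/2)^N\sum_{r\ne r'}G(u_r,u_{r'}).$$
By $\mathrm{KL}\le\chi^2$, the Cauchy–Schwarz inequality and $N^2\le4^N$, the conditional divergence for this pair is at most $4\cdot18^N\sum_{r\ne r'}G(u_r,u_{r'})^2$. Its expectation is at most
$$4\cdot18^2\,\frac{n^2}{M^2}\Big(1+\frac{17\bar q}M\Big)^n\int_0^{\bar q}\!\!\int_0^{\bar q}G^2 .$$
Since $n\bar q/M\le12$, summing over the $M$ pairs proves the lemma. ∎

#### A.3.3. Proof of Theorem 4.3

Put $z:=(m/(n^2\ell))^\gamma\le1$. The claimed rate is $n^{-\gamma\rho}+\ell z^\rho$, and $1+\log(1/z)\asymp\ell$.

**Step 1: upper bound.** Let $x:=\max(z,n^{-\gamma})$ and $y:=\max(x,z/x)\le1$. Let $k$ and $K$ be the largest powers of two not exceeding $xn'/4$ and $yn'/4$. Then $H+1\lesssim\ell$ and $kK\gtrsim n^2z$.

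The first two terms of (4.1) are $\lesssim z^\rho+n^{-\gamma\rho}$. The fourth is $\lesssim(\ell m/(n^2z))^{1/2}=\ell z^\rho$. The third is $\lesssim\ell z^\rho$ if $y=z/x$. Otherwise $H=0$, and the third term is at most the first.

Since $\kappa\ge1/m$, the error of $1/\max(\widehat\kappa_{k,K},1/m)$ is at most $m^2|\widehat\kappa_{k,K}-\kappa|$. By Lemma 2.2, unavailable entries add $O(e^{-0.9k})$ to the normalized risk, which is negligible.

**Step 2: the first term of the lower bound.** In (A.4), compare $\xi_a\equiv1/4$ with $\xi_a(u)=\frac14+\frac14n^{-\gamma\rho}\,\mathbb 1\{u\le n^{-\gamma}\}$. The Kullback–Leibler divergence of the samples is at most $n^{1-\gamma-2\gamma\rho}/15=1/15$. The values of $\Xi$ differ by at least $n^{-\gamma\rho}/8$. Pinsker's inequality gives $\mathcal R\gtrsim n^{-\gamma\rho}$.

**Step 3: the second term.** We may assume $\ell z^\rho\ge n^{-\gamma\rho}$, that is, $m\ge n\ell^{-1-1/\rho}$. Let $b:=\lceil\frac14\log_2(1/z)\rceil$, so that $z/16<2^{-4b}\le z$ and $b+1\asymp\ell$. For $l=b,\dots,2b$, put
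$$f_l(u):=\epsilon2^{-l\rho}\,\mathbb 1\{u\le2^{-l}\},\qquad g_l(u):=\epsilon2^{-(4b-l)\rho}\,\mathbb 1\{u\le2^{-(4b-l)}\}.$$
Summing geometric series shows that, for small $\epsilon=\epsilon(\rho)$, we have $\sum_l(f_l+g_l)\le1/2$ and both priors of Lemma A.2 satisfy (A.4).

Take $\bar q:=2^{-b}\le z^{1/4}$. If $m\ge n$, then $n\bar q\le m$. If $m<n$, then $z\le n^{-\gamma}$, and so $n\bar q\le n^{1-\gamma/4}\le m$. The labels of observations with $U_i>\bar q$ are uniform under every profile. Hence Lemma A.2 bounds the divergence of the complete data. We have
$$\iint G^2=\epsilon^42^{-8b\rho}\sum_{l,l'}2^{-4b-|l-l'|}\le3\epsilon^4(b+1)z^{2\rho+1}\lesssim\frac{\epsilon^4m}{n^2}.$$
For small $\epsilon$, the total variation distance is therefore at most $2/3$.

The two prior means of $\Xi$ are $\sum_l(f_l(0+)\pm g_l(0+))^2$. They differ by
$$4\epsilon^2(b+1)2^{-4b\rho}\asymp\ell z^\rho .$$
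Under either prior, $\Xi$ has standard deviation at most $M^{-1/2}$. This is $o(n^{-\gamma\rho})$, because $m\ge n\ell^{-1-1/\rho}$ and $\gamma\rho<1/2$. Chebyshev's inequality and the testing argument give $\mathcal R\gtrsim\ell z^\rho$. ∎

#### A.3.4. Proof of Theorem 4.4

(a) If $k>m$, the claim follows from Step 2 above. Otherwise put $x:=\min\{1,(m/(nk))^\gamma\}$ and $\bar q:=\min(1,4k/n)$. Apply Lemma A.2 to the single pair of functions
$$f\equiv1/4,\qquad g(u):=\epsilon x^\rho\,\mathbb 1\{u\le x\}.$$
For $\epsilon\le1/4$, condition (A.4) holds, and the two values of $\Xi$ differ by $\epsilon x^\rho$. The divergence is $\lesssim\epsilon^2n^2x^{2\rho+1}\bar q/m\le4\epsilon^2$.

The data in Lemma A.2 determine the $k$ largest observations unless fewer than $k$ of the $U_i$ are below $\bar q$. By Chernoff's bound, this event has probability at most $e^{-9k/8}<1/3$. For small $\epsilon$, the two laws of the $k$ largest observations are thus within distance $2/3$.

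(b) Put $\epsilon:=(k/(4n))^\rho/4$. Let $\boldsymbol v$ and $\boldsymbol v'$ be the vectors in (A.4) with $\xi_a\equiv1/4+\epsilon$ and $\xi_a\equiv1/4$. The profile of Lemma A.1 satisfies (A.4). Comparing it with the constant profile $\boldsymbol v'$ shows that every function of $\boldsymbol T_n(k)$ has normalized risk $\gtrsim(k/n)^\rho$.

Let $x:=(m/n^2)^{1/(2\rho+2)}$. If $k\ge nx$, this bound is $\gtrsim x^\rho$. If $k<nx$, then $m/(n(k+1))\ge x^{2\rho+1}/2$. Since $\boldsymbol T_n(k)$ depends only on the $k+1$ largest observations, part (a) again gives $x^\rho$. ∎

#### A.3.5. Proof of Theorem 4.6

The upper bound follows from Theorem 4.3, because $s^*=s_{\rm eff}$ on $\mathcal E_m$.

**Step 1: reduction to coincidences.** We turn each profile into a prior by applying a uniform random permutation to $\mathcal P_d^*$. Consider at most $n$ independent labels with laws $\boldsymbol v_i$, where $\|\boldsymbol v_i\|_\infty\le4/m$. Let $I_{ij}$, $i<j$, indicate that labels $i$ and $j$ agree. After the permutation, the conditional law of the labels given $(I_{ij})$ does not depend on the $\boldsymbol v_i$.

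Each $I_{ij}$ is independent of the family of indicators that involve neither $i$ nor $j$. By Arratia, Goldstein and Gordon [2, Theorem 2], the total variation distance from $(I_{ij})$ to independent Poisson variables with the same means $\mu_{ij}=\langle\boldsymbol v_i,\boldsymbol v_j\rangle$ is at most $4(b_1+b_2)$. Here $b_1$ sums $\mathbb EI_{ij}\,\mathbb EI_{i'j'}$ over intersecting index pairs, and $b_2$ sums $\mathbb EI_{ij}I_{i'j'}$ over distinct intersecting pairs. Both are $O(n^3/m^2)=o(1)$.

By the Hellinger bound for Poisson laws, two such experiments are within total variation distance
$$o(1)+\Big(\sum_{i<j}\big(\sqrt{\mu_{ij}}-\sqrt{\mu_{ij}'}\big)^2\Big)^{1/2}.\tag{A.5}$$

**Step 2: the distributions.** Let $c\le4^{-1-\rho}$ be a small constant and $\epsilon:=\lfloor cmx^\rho\rfloor/m$, where $x\le1$ is chosen below. In both cases $mx^\rho\to\infty$, so $\epsilon\asymp x^\rho$.

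Let $\boldsymbol v_0$ be uniform on $m$ labels, and let $\boldsymbol v$ be uniform on $(1-\epsilon)m$ other labels. The squared Euclidean norm of $(1-a)\boldsymbol v+a\boldsymbol v_0$ exceeds $1/m$ at $a=0$ and equals $(1-\epsilon+\epsilon^2)/m$ at $a=\epsilon$. So some $a\in[0,\epsilon]$ gives a mixture $\boldsymbol v'$ with
$$\|\boldsymbol v'\|_2^2=\frac1m,\qquad\|\boldsymbol v'-\boldsymbol v\|_2\le\frac{2\epsilon}{\sqrt m},\qquad\langle\boldsymbol v,\boldsymbol v\rangle,\ \langle\boldsymbol v,\boldsymbol v'\rangle\in\Big[\frac1m,\frac{1+2\epsilon}m\Big].$$
We compare the constant profile $\boldsymbol v_0$ with profiles whose limit is $\boldsymbol v$. The values of $s^*$ then differ by $\epsilon m$. By the last display and the choice of $c$, all profiles used below belong to $\mathcal E_m$.

**Step 3: all estimators.** Let $x:=(m/n^2)^\gamma$, and use the profile equal to $\boldsymbol v$ on $(0,x]$ and to $\boldsymbol v'$ elsewhere. Condition on the $U_i$. Only pairs with $\min(U_i,U_j)\le x$ contribute to the sum in (A.5), each at most $\epsilon^2/m$. The expected sum is at most $n^2x\epsilon^2/m\le c^2$. Hence $\mathcal R\gtrsim x^\rho$.

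**Step 4: one threshold.** Let $x:=(m/n^2)^{1/(2\rho+2)}$. If $k\le nx$, use the constant profile $\boldsymbol v$. The sum in (A.5) is then at most $k^2\epsilon^2/m\le c^2$.

If $k>nx$, use the profile of Lemma A.1. The law of $\boldsymbol T_n(k)$ is within $1/2$ of $\mathrm{Mult}(k,\boldsymbol v')$. After the permutation, (A.5) shows that this law is within $o(1)$ of $\mathrm{Mult}(k,\boldsymbol v_0)$. In both cases the normalized risk is $\gtrsim x^\rho$. ∎

#### A.3.6. Proof of Theorem 4.8

By Lemma 2.2, all required entries are available with probability $1-O(n^{-0.9})$, so we may use the extended sequences. Put
$$r:=(1/n+m/n^2)^{\gamma\rho},\qquad\sigma_k:=\sqrt{(1+m/n)/k}.$$
Let $k^\circ$ be the largest element of $\mathcal K$ not exceeding $nr^{1/\rho}$. Then $\sigma_{k^\circ}\asymp r$, and $(k/n)^\rho\le r\le\sigma_k$ for $k\le k^\circ$.

For these $k$, the right-hand side of (4.1) is $\lesssim\sigma_k\log n$. Since $\kappa\ge1/m$, the tolerance in $I_k$ at $x=\kappa$ is at least $(\log n)^2\sigma_k/m$. Chebyshev's inequality gives $\mathbb P(\kappa\notin I_k)\lesssim(\log n)^{-2}$. So, with probability $1-O(1/\log n)$, we have $\kappa\in I_k$ for all $k\le k^\circ$.

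On this event $\widehat k\ge k^\circ$, and both $\kappa$ and $\widehat\kappa$ belong to $I_{k^\circ}$. Apply the triangle inequality and divide by $\sqrt{\widehat\kappa}+\sqrt\kappa$ to obtain
$$|\sqrt{\widehat\kappa}-\sqrt\kappa|\le\frac{(\log n)^2}{\sqrt{k^\circ}}\Big(\sqrt{\widehat\kappa}+\sqrt\kappa+\frac1{\sqrt n}\Big).$$
Since $m\le n^{2-\delta}$, we have $r(\log n)^2\to0$. Rearranging and using $\kappa\ge1/m$ gives $|\sqrt{\widehat\kappa/\kappa}-1|\lesssim r(\log n)^2$, which proves the theorem. ∎
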